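# Small Decision Trees of Minimum Height

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a partially defined Boolean function has a single decision tree that is both small and shallow. For data of rank-width $k$, we show that some tree of minimum height is at most $2^{O(k)}$ times as large as a smallest tree, and that a factor of $2^{\Omega(k)}$ can be necessary. A constant factor also suffices for every class of linear neighbourhood complexity. On these classes, a randomized polynomial-time algorithm shrinks any given tree to within an expected constant factor of the smallest size without increasing its height. We then classify all classes of data matrices that are closed under deleting examples and features, with labels chosen freely. Either a tree of minimum height can always be chosen polynomial in the size of a smallest tree, or exponential size is sometimes needed even to approximate the height within a constant factor. The only obstruction is a categorical attribute crossed with a numerical one.

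**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms

**Keywords and phrases** decision trees, size–height trade-offs, rank-width, neighbourhood complexity, support sets, approximation

## 1 Introduction

A decision tree has two basic costs. Its size is the amount that has to be stored and inspected, and its height is the number of tests that one classification may take. We study both costs for *classification instances (CIs)*, that is, finite sets $E=E^+\uplus E^-$ of positive and negative examples over Boolean features. Minimizing either cost is NP-hard, and neither can be approximated within a constant factor in polynomial time unless P = NP [14, 16, 20].

Structure in the data helps. The manuscript [1] studies the renamable treewidth and the NLC-width of the graph that joins each example to its true features. Dabrowski, Eiben, Ordyniak, Paesani, and Szeider [5] show that finding a smallest tree is fixed-parameter tractable in the rank-width of this graph. These algorithms do not control the height, and [1] proposes minimizing it as a separate problem. However, two algorithms would return two different trees, while a user can deploy only one. This suggests the following question.

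> How much larger than a smallest decision tree must a decision tree of minimum height be?

For data of rank-width $k$, the worst-case factor is $2^{\Theta(k)}$, whatever the number of examples and features (Theorem 8). A constant factor needs much less than a decomposition. It suffices that any $t$ features divide the examples into at most $ct$ groups, for a constant $c$ (Theorem 9). This property, *linear neighbourhood complexity*, also holds for planar incidence graphs and for classes of bounded expansion, twin-width, or merge-width [3]. For such classes we can also shrink a given tree to within a constant factor of the smallest size, in randomized polynomial time and with no increase in height (Corollary 10). In particular, the smallest size can be approximated within a constant factor. We do not compute a tree of minimum height: the algorithm starts from whichever tree it is given.

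We then determine exactly where size and height become incompatible. Take a categorical attribute with $K$ values, encoded by indicator features, and a numerical attribute with $K$ values, encoded by threshold features. If all $K^2$ combinations occur, we obtain a *$K$-grid* (Figure 1). In a hereditary class that excludes some grid, a tree of minimum height can be chosen with size polynomial in that of a smallest tree. In every other hereditary class, exponential size can be necessary, even if the height may exceed the minimum by a constant factor (Theorem 15).

| | $e_{1,1}$ | $e_{1,2}$ | $e_{1,3}$ | $e_{2,1}$ | $e_{2,2}$ | $e_{2,3}$ | $e_{3,1}$ | $e_{3,2}$ | $e_{3,3}$ |
|---|---|---|---|---|---|---|---|---|---|
| $a_1$ | 1 | 1 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| $a_2$ | 0 | 0 | 0 | 1 | 1 | 1 | 0 | 0 | 0 |
| $a_3$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 |
| $b_1$ | 0 | 1 | 1 | 0 | 1 | 1 | 0 | 1 | 1 |
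| $b_2$ | 0 | 0 | 1 | 0 | 0 | 1 | 0 | 0 | 1 |

**Figure 1** The 3-grid, with indicator features $a_1,a_2,a_3$ and threshold features $b_1,b_2$.

The closest earlier work we know is that of Moshkov [18]. He classifies infinite systems of binary features by the worst-case growth of height and size, measured against the number of features that define a problem, and asks when both worst-case bounds can be met together. We require the optimal height of each individual instance, which may be far below the worst case. Saettler, Laber, and Cicalese [22] combine two trees by cutting one and attaching the other, in order to trade worst-case cost against expected cost. We use this operation too. To obtain linear size with no loss in height, we also postpone tests and then omit those that a counting argument cannot pay for. Subsection 4.1 describes this idea.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2.

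### 2.1 Classification Instances and Rank-width

The examples of a CI $E=E^+\uplus E^-$ are distinct functions $e:\mathit{feat}(E)\to\{0,1\}$. We assume that $E^+$ and $E^-$ are non-empty. The *matrix* of $E$ has a row for each example and a column for each feature; it does not record the labels. A *renaming* exchanges 0 and 1 in some of the columns.

Let $\Delta(e,e')$ be the set of features on which $e$ and $e'$ disagree. A *support set* is a set of features that meets $\Delta(e,e')$ for all $e\in E^+$ and $e'\in E^-$. Its minimum size is $\mathrm{mss}(E)$.

A CI, or its matrix, *contains a $K$-grid* if some renaming of it has examples $e_{i,j}$ for $i,j\in[K]$ and features $a_1,\dots,a_K,b_1,\dots,b_{K-1}$ such that
$$e_{i,j}(a_{i'})=1\iff i=i',\qquad e_{i,j}(b_{j'})=1\iff j>j'.$$

The *incidence graph* of $E$ joins an example $e$ to a feature $f$ if $e(f)=1$. A *rank decomposition* is a tree $B$ of maximum degree 3 whose leaves are the vertices of this graph. Each edge of $B$ divides the vertices into two sides $P$ and $Q$. The *width* of $B$ is the maximum, over its edges, of the rank over $\mathrm{GF}(2)$ of the $P\times Q$ adjacency matrix. The *rank-width* of $E$ is the minimum width of a rank decomposition. It is at least 1, since the graph has an edge.

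The $P\times Q$ matrix consists of two blocks: examples in $P$ against features in $Q$, and features in $P$ against examples in $Q$. Its rank is the sum of their ranks. A renaming changes the rank of each block by at most 1, and rank-width is at most treewidth plus 1 [21]. Hence our upper bounds for rank-width also apply to the renamable treewidth of [1].

### 2.2 Neighbourhood Complexity and VC-dimension

Let $X\subseteq E$ and $A\subseteq\mathit{feat}(E)$. The *$A$-types* of $X$ are the restrictions of its examples to $A$. We denote their number by $n_A(X)$. For non-empty $X$, we denote the dimension of their affine hull over $\mathrm{GF}(2)$ by $\dim_A(X)$. Thus
$$\dim_A(X)+1\le n_A(X)\le 2^{\dim_A(X)}.$$

Put $\pi_E(t)=\max_{|A|\le t}n_A(E)$. The *neighbourhood complexity* $\mathrm{nc}(E)$ is the least integer $c$ such that $\pi_E(t)\le ct$ for all $t\ge1$. We have $2\le \mathrm{nc}(E)\le|E|$. A class has *linear neighbourhood complexity* if $\mathrm{nc}$ is bounded on it.

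The *VC-dimension* of $E$ is the largest $t$ with $\pi_E(t)=2^t$. The same definition applies to a set family, through its characteristic vectors. We need four known results.

▶ **Proposition 1** ([23, 24]). *If $E$ has VC-dimension at most $d$, then $\pi_E(t)\le(t+1)^d$.*

▶ **Proposition 2** ([9]; in this form, see [17, Section 5.3] and [19]). *There is an absolute constant $C$ with the following property. Let $E$ have VC-dimension at most $d$, where $d\ge1$, and let $\mu$ be a rational probability distribution on its features. If $P\subseteq E$ and $\mu(\Delta(p,q))\ge\eta>0$ for all distinct $p,q\in P$, then $|P|\le2\pi_E(\lceil Cd/\eta\rceil)$.*

The usual statement concerns the uniform distribution. The version above follows by duplicating features, which does not increase $\pi_E$.

▶ **Proposition 3** ([2, 10]). *Consider a set family of VC-dimension at most $d\ge1$ on a finite probability space, and let $0<\eta\le1/2$. With probability at least $1/2$, a sample of $O((d/\eta)\log(1/\eta))$ independent elements meets every member of measure at least $\eta$.*

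▶ **Proposition 4** ([13]). *Every non-empty set of vectors in $\{0,1\}^n$ of VC-dimension at most $d$ has a member that can be distinguished from all other members by one set of $O(d^2)$ coordinates.*

### 2.3 Decision Trees

A *decision tree (DT)* is a rooted binary tree whose inner nodes, the *tests*, carry features and whose leaves carry labels. At a test with feature $f$, an example $e$ moves left if $e(f)=0$ and right otherwise. We write $E_T(v)$ for the set of examples that reach $v$, and $T_v$ for the subtree rooted at $v$. A *DT for* $X\subseteq E$ sends each example of $X$ to a leaf with its label.

The *size* of a DT is its number of nodes. The *depth* $\mathrm{dep}(v)$ of a node is its distance from the root, and $\mathrm{dep}_T(e)$ is the depth of the leaf reached by $e$. The *height* $h(T)$ is the maximum depth of a node. Two nodes are *incomparable* if neither is an ancestor of the other.

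We let $s(E)$ and $h(E)$ be the minimum size and the minimum height of a DT for $E$. We let $\hat s(E)$ be the minimum size of a DT for $E$ of height $h(E)$. None of these numbers changes under renaming. The features of a DT for $E$ form a support set, so $2\,\mathrm{mss}(E)+1\le s(E)$.

A DT for $X$ is *reduced* if each node is reached by an example of $X$. Bypassing the tests that have an unreached child makes a DT reduced, without increasing its size or any depth. We therefore assume that input trees are reduced. For a support set $S$, an *$S$-tree* for $X$ is a reduced DT for $X$ that uses only features of $S$.

▶ **Lemma 5.** *Let $S$ be a support set and $\emptyset\ne X\subseteq E$. An $S$-tree for $X$ can be computed in polynomial time. Every such tree has at most $n_S(X)$ leaves and height at most $\dim_S(X)$.*

*Proof.* As long as the current set contains both labels, some feature of $S$ is non-constant on it, and we split on that feature. In any $S$-tree, different leaves receive different $S$-types. Moreover, each test passes to proper affine subspaces, so $\dim_S$ decreases along every arc. ◀

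▶ **Lemma 6.** *Let $v_1,\dots,v_L$, where $L\ge1$, be pairwise incomparable nodes of a DT $T$, which need not classify $E$. For every set $S$ of features,*
$$\sum_{i=1}^L n_S(E_T(v_i))\le\pi_E(|S|+L-1).$$

*Proof.* Exactly $L-1$ nodes are lowest common ancestors of two of the $v_i$. Let $A$ be the set of their features. Examples that reach different nodes $v_i$ disagree on $A$, so the sum is at most $n_{S\cup A}(E)$. ◀

## 3 Computing Small Support Sets

Our constructions take a support set as input. For the existence results we can use a minimum one, but the algorithms need to find a small one. This is a hitting set problem for the sets $\Delta(e,e')$. When the VC-dimension is bounded, standard rounding loses a factor of $O(\log \mathrm{mss}(E))$ [4, 7]. We remove this loss under linear neighbourhood complexity.

▶ **Theorem 7.** *There is a randomized algorithm that, given a CI $E$, runs in expected polynomial time and returns a support set of expected size $O(c\log^5c)\cdot\mathrm{mss}(E)$, where $c=\mathrm{nc}(E)$.*

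We group the examples around linearly many centres. There may still be quadratically many pairs of centres to separate. We therefore give each centre a small budget, in such a way that one of the two centres of each relevant pair can pay for that pair. This is a fractional form of the no-clash condition from machine teaching [15].

*Proof.* On any $t$ features, the examples have at most $ct$ restrictions and the sets $\Delta(e,e')$ have at most $c^2t^2$. Both families therefore have VC-dimension at most some $d=O(\log c)$, where we take $d\ge2$. For a vector $x$ indexed by features, write $x(A)=\sum_{f\in A}x(f)$.

First compute a vector $x\ge0$ of minimum total weight $\tau$ subject to $x(\Delta(e,e'))\ge1$ for all $e\in E^+$ and $e'\in E^-$. Then $1\le\tau\le\mathrm{mss}(E)$, and $x(f)\le1$ for all $f$.

Greedily choose a maximal set $P\subseteq E$ of *centres* such that $x(\Delta(p,q))>1/16$ for all distinct $p,q\in P$. Assign to each example $e$ a centre $p(e)$ with $x(\Delta(e,p(e)))\le1/16$. Proposition 2, applied with $\mu=x/\tau$, gives $|P|=O(cd\tau)$.

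Next solve a second linear program. Its variables are a number $M$ and, for each $p\in P$, a vector $y_p\ge0$ of total weight at most $M$. It minimizes $M$ subject to
$$y_{p(e)}(\Delta(e,e'))+y_{p(e')}(\Delta(e,e'))\ge\tfrac14\qquad\text{for all }e\in E^+,\ e'\in E^-.\tag{1}$$

We claim that this program has a solution with $M=O(d^2)$. Form a random set $W$ by including each feature $f$ independently with probability $x(f)$. By repeated use of Proposition 4, order the $W$-types of $P$ so that each is distinguished from all later ones by a set of $O(d^2)$ features of $W$. Let $Z_p$ be the set assigned to the type of $p$, and put
$$y_p(f)=\Pr[f\in Z_p].$$
Then $y_p\le x$, and $y_p$ has total weight $O(d^2)$.

Consider $e\in E^+$ and $e'\in E^-$, with centres $p$ and $q$. By the triangle inequality, $x(\Delta(p,q))\ge7/8$. Hence $W$ meets $\Delta(p,q)$ with probability at least $1-\exp(-7/8)>1/2$. Whenever it does, $p$ and $q$ have different $W$-types, so $Z_p\cup Z_q$ meets $\Delta(p,q)$ too. It follows that
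$$y_p(\Delta(p,q))+y_q(\Delta(p,q))\ge\tfrac12.$$
The set $\Delta(p,q)\setminus\Delta(e,e')$ lies in $\Delta(e,p)\cup\Delta(e',q)$. It thus has weight at most $1/8$ under $x$, and hence under each of $y_p$ and $y_q$. This proves (1) and the claim.

Finally, take an optimal solution of the second program. For each $p\in P$, draw features independently with probability proportional to $y_p$, until every set $\Delta(e,e')$ with $y_p(\Delta(e,e'))\ge1/8$ has been met. By (1), the drawn features form a support set. By Proposition 3 with $1/\eta=O(d^2)$, the expected number of draws per centre is $O(d^3\log d)$. The expected total is $O(cd^4\log d)\cdot\tau$, which gives the stated bound. ◀

## 4 Linear Size at Minimum Height

We now answer the question from the introduction for data of low rank-width.

▶ **Theorem 8.** *Let $E$ be a CI of rank-width at most $k$. Given $E$, $k$, a support set $S$, and a DT $T$ for $E$, one can compute in polynomial time a DT for $E$ of height at most $h(T)$ and size at most $20\cdot32^k|S|$. In particular,*
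$$\hat s(E)\le10\cdot32^k\,s(E).$$
*Conversely, there are CIs of rank-width at most $k$ with $\hat s(E)\ge2^{\Omega(k)}s(E)$.*

Neighbourhood complexity alone also gives a linear bound. Its dependence on $c$ becomes polynomial if we allow a little extra height, and we can then even control the depth of every example.

▶ **Theorem 9.** *Given a CI $E$, an integer $c\ge\mathrm{nc}(E)$, a support set $S$, a DT $T$ for $E$, and a rational $\varepsilon\in(0,1]$, one can compute each of the following in polynomial time:*

1. *a DT for $E$ of height at most $h(T)$ and size at most $c\,4^c|S|$;*
2. *a DT for $E$ of height at most $h(T)+2c$ and size at most $8c^2|S|$;*
3. *a DT $T'$ for $E$ of size at most $4c^2|S|/\varepsilon$ such that $\mathrm{dep}_{T'}(e)\le(1+\varepsilon)\,\mathrm{dep}_T(e)+2c$ for every $e\in E$.*

The third tree approximately preserves the expected number of tests under all distributions on $E$ at once. Together with Theorem 7, we obtain algorithms that need neither a decomposition nor the value of a parameter.

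▶ **Corollary 10.** *Let $E$ have rank-width $k$ and neighbourhood complexity $c$. In expected polynomial time, with a polynomial independent of $k$ and $c$, one can:*

1. *compute a DT for $E$ of expected size $O(c^2\log^5c)\cdot s(E)$;*
2. *turn any given DT $T$ for $E$ into one of height at most $h(T)$ and expected size $2^{O(\min\{k,c\})}\cdot s(E)$.*

### 4.1 The Ideas Behind the Construction

Fix a shallow tree $T$ and a small support set $S$. Once few $S$-types remain at a node, an $S$-tree finishes the classification cheaply. The nodes with many types form an upper part of $T$, which we call the core.

The core cannot branch often. Each additional branch contributes many types to the sum in Lemma 6, but it adds only one feature to the right-hand side. The difficulty is that the core may contain long paths without branching, and their tests may be the very reason why $T$ is shallow.

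We first perform only the tests at which the core branches. If an example has skipped $q$ tests on its way, then $q$ levels of height are now available. If its group has at most $q+1$ types, an $S$-tree fits into these levels. Otherwise, we perform the skipped tests after all and charge them to the types of the group. Lemma 6 bounds the total charge.

Postponing a test moves the subtree attached to it downwards. To preserve the height exactly, we end the core far enough above the bottom of $T$ to leave room for these subtrees.

### 4.2 Cores and Auxiliary Results

A *core* of $T$ is a set $U$ of tests that is closed under taking ancestors. Its *tips* are its nodes with no child in $U$, and they are pairwise incomparable. Its *exits* are the nodes outside $U$ whose parent lies in $U$.

▶ **Lemma 11.** *Let $S$ be a support set and $T$ a DT for $E$. Let $U$ be a non-empty core with $L$ tips, each of depth at most $H$. Suppose that for every exit $w$ we are given a DT $T'_w$ for $E_T(w)$ with height at most $K$ and at most $\lambda$ leaves. Then one can compute in polynomial time a DT for $E$ with height at most $H+1+K$ and at most $\lambda\,\pi_E(|S|+L-1)$ leaves.*

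*Proof.* In the tree induced by $U$, bypass each node that has exactly one child in $U$, and regard the tips as leaves. Call the result the *skeleton*. For a tip $v$, let $X_v$ be the set of examples that reach $v$ in the skeleton. It contains $E_T(v)$ and so is non-empty. Lemma 6, applied to the skeleton, gives
$$\sum_v n_S(X_v)\le\pi_E(|S|+L-1).\tag{2}$$

Fix a tip $v$, and let $u_1,\dots,u_q$ be its bypassed ancestors, from top to bottom. Its depth in the skeleton is at most $H-q$. We replace $v$ by a DT for $X_v$ as follows.

*Case 1: $n_S(X_v)\le q+1$.* Use an $S$-tree for $X_v$. By Lemma 5, it has height at most $q$ and at most $n_S(X_v)$ leaves.

*Case 2: $n_S(X_v)\ge q+2$.* Perform the tests $u_1,\dots,u_q,v$ in this order, continuing after each $u_i$ on the side that leads to $v$ in $T$. The other child $w_i$ of $u_i$ in $T$ is an exit, and we attach $T'_{w_i}$ on that side. Both children of $v$ are exits, and we attach their trees as well. The result has height at most $q+1+K$ and at most $(q+2)\lambda\le\lambda\,n_S(X_v)$ leaves.

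To see that this is a DT for $X_v$, let $e\in X_v$. At each proper ancestor of $v$ that was not bypassed, the value of $e$ points towards $v$. So if $u_i$ is the first bypassed test at which it does not, then $e\in E_T(w_i)$, and $T'_{w_i}$ classifies $e$ correctly. If there is no such test, then $e$ reaches a child of $v$ in $T$, and the same argument applies.

In both cases all new leaves have depth at most $H+1+K$. The bound on their number follows from (2). ◀

▶ **Lemma 12.** *Given $E$, a support set $S$, a DT $T$ for $E$, and an integer $K\ge0$, one can compute in polynomial time a DT for $E$ with height at most $h(T)$ and at most $2^K\pi_E(|S|+L)$ leaves. Here $L$ is the maximum number of pairwise incomparable nodes $v$ of $T$ with $\dim_S(E_T(v))>K$.*

*Proof.* The set
$$U=\{v: h(T_v)>K\text{ and }\dim_S(E_T(v))>K\}$$
is a core with at most $L$ tips. For $w\notin U$, let $T'_w=T_w$ if $h(T_w)\le K$, and otherwise let $T'_w$ be an $S$-tree for $E_T(w)$. By Lemma 5, $T'_w$ has height at most $\min\{K,h(T_w)\}$, and hence at most $2^K$ leaves.

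If $U$ is empty, return this tree for the root. Otherwise, every $v\in U$ has depth at most $h(T)-K-1$, so Lemma 11 applies with $H=h(T)-K-1$ and $\lambda=2^K$. ◀

For rank-width we can take $K$ linear in the width. The last step of the next proof uses the fact that also underlies the records of [1, 5]: examples show only boundedly many behaviours across a cut of low rank.

▶ **Lemma 13.** *Let $E$ have rank-width at most $k$, and let $A$ be a set of $t\ge1$ features. Then $n_A(E)\le2\cdot4^kt$. Moreover, a reduced DT $T$ for $E$ has at most $4\cdot2^kt$ pairwise incomparable nodes $v$ with $\dim_A(E_T(v))>2k$.*

*Proof.* Both statements are clear for $t=1$, so let $t\ge2$. Take a rank decomposition $B$ of width at most $k$, and let $B_A$ be its minimal subtree containing $A$. The nodes of degree 1 or 3 in $B_A$ divide it into at most $2t-3$ paths. Let $J$ consist of the first and last edges of these paths, so that $|J|\le4t$.

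The ends of the paths are isolated in $B-J$ and are not examples. Every other component of $B-J$ consists of the inner nodes of one path and the subtrees attached to them. Let $X$ be the set of examples in such a component, and suppose that it is non-empty. Each feature of $A$ is separated from $X$ by the first or the last edge of the path. Hence the $X\times A$ matrix has rank at most $2k$, and $\dim_A(X)\le2k$. Summing over the paths proves the first statement.

It also follows that a node $v$ with $\dim_A(E_T(v))>2k$ receives examples from both sides of some edge of $J$. Fix such an edge, with sides $P$ and $Q$. For each node $v$ that receives examples from both sides, choose $e_v\in E_T(v)\cap P$ and $e'_v\in E_T(v)\cap Q$. The *signature* of $v$ consists of the restriction of $e_v$ to the features in $Q$ and the restriction of $e'_v$ to the features in $P$. The ranks of the two blocks sum to at most $k$, so there are at most $2^k$ signatures.

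Let $v$ and $w$ be two such nodes that are incomparable, and let $f$ be the feature of their lowest common ancestor. If $f\in Q$, then $e_v(f)\ne e_w(f)$. If $f\in P$, then $e'_v(f)\ne e'_w(f)$. So their signatures differ, and each edge of $J$ accounts for at most $2^k$ pairwise incomparable nodes. ◀

One family of instances provides the lower bounds of Theorems 8 and 15.

▶ **Lemma 14.** *For all integers $p\ge1$ and $q\ge3$ there is a CI $E_{p,q}$, whose matrix is a submatrix of a grid, such that:*

1. *$2p+1\le s(E_{p,q})\le2pq+1$ and $h(E_{p,q})\le2p$;*
2. *every DT for $E_{p,q}$ of height less than $pq$ has size at least $\lfloor2^p/q\rfloor$;*
3. *its rank-width and its neighbourhood complexity are at most $pq+1$.*

*Proof.* Put $m=pq$ and $N=2^p$, and partition $[m]$ into sets $I_0,\dots,I_{q-1}$ of size $p$. The features are $a_1,\dots,a_m$ and $b_1,\dots,b_{N-1}$. For each $j\in[N]$ there is a negative example $e_{0,j}$, and there are positive examples $e_{i,j}$ for $i\in I_{j\bmod q}$. Their values are defined as in a grid, so $e_{0,j}$ is zero on all indicator features. The matrix is a submatrix of the $\max\{m+1,N\}$-grid.

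(1) Testing all indicator features in turn gives a DT of size $2m+1$. Alternatively, $p$ threshold tests determine $j$ by binary search, and $p$ indicator tests then determine the label. Every support set contains the $p$ features $a_i$ with $i\in I_1$, because $\Delta(e_{0,1},e_{i,1})=\{a_i\}$.

(2) Suppose that a DT for $E_{p,q}$ uses none of $b_j,\dots,b_{j+q-2}$, where $j+q-1\le N$. For every $i\in[m]$ there is a positive example $e_{i,j'}$ with $j\le j'\le j+q-1$. Among the features in use, only $a_i$ can distinguish it from $e_{0,j}$. So the path of $e_{0,j}$ tests all $m$ indicator features. There are $\lfloor N/q\rfloor$ disjoint blocks of thresholds of this form, and a DT of height less than $m$ must use a feature from each.

(3) List the indicator features first. Then, for $j=1,\dots,N$, list the examples with second index $j$, followed by $b_j$ if $j<N$. Consider a cut between a prefix and a suffix of this list. The examples of the prefix are zero on all features of the suffix. The thresholds of the prefix are one on all examples of the suffix. So the cut has rank at most $m+1$, and a caterpillar following the list is a rank decomposition of width at most $m+1$.

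Finally, $\alpha$ indicator features and $\beta$ thresholds give at most $(\alpha+1)(\beta+1)$ types. For $\alpha+\beta\ge1$, this is at most $(m+1)(\alpha+\beta)$. ◀

### 4.3 Proofs of the Main Results

Throughout this subsection, $m=|S|$. Recall that the size of a DT is less than twice its number of leaves.

*Proof of Theorem 8.* Apply Lemma 12 with $K=2k$. By Lemma 13, the result has at most
$$4^k\cdot2\cdot4^k\,(m+4\cdot2^km)\le10\cdot32^km$$
leaves. Taking $T$ of minimum height and $S$ of minimum size gives the bound on $\hat s(E)$.

For the converse, let $k\ge4$ and $p=\lfloor(k-1)/3\rfloor$. By Lemma 14, $E_{p,3}$ has rank-width at most $k$ and satisfies $\hat s/s\ge\lfloor2^p/3\rfloor/(6p+1)$. ◀

*Proof of Theorem 9.* Suppose that $L\ge1$ pairwise incomparable nodes each receive at least $2c$ different $S$-types. Lemma 6 gives $2cL\le c(m+L-1)$, and therefore
$$L\le m.\tag{3}$$

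(1) Apply Lemma 12 with $K=2c-2$. A set of dimension greater than $K$ has at least $2c$ types. By (3), the result has at most $2^{2c-2}\cdot2cm$ leaves.

(2) Let $U$ be the core of all tests that receive at least $2c$ types. If it is empty, an $S$-tree for $E$ suffices. Otherwise, each exit is a leaf or receives fewer than $2c$ types. By Lemma 5, we may apply Lemma 11 with $H=h(T)-1$ and $K=\lambda=2c$. By (3), the result has at most $2c\cdot2cm$ leaves.

(3) Let $U$ be the core of all tests $v$ with
$$n_S(E_T(v))\ge\varepsilon\,\mathrm{dep}(v)+2c.$$
If $U$ has tips $v_1,\dots,v_L$ with $L\ge1$, Lemma 6 yields $\varepsilon\sum_i\mathrm{dep}(v_i)+cL\le cm$. Hence
$$|U|\le\sum_i(\mathrm{dep}(v_i)+1)\le cm/\varepsilon.$$
This bound also holds if $U$ is empty.

For each topmost test $w$ outside $U$, replace $T_w$ by an $S$-tree for $E_T(w)$. This tree has height less than $\varepsilon\,\mathrm{dep}(w)+2c$. Since $\mathrm{dep}(w)\le\mathrm{dep}_T(e)$ for all $e\in E_T(w)$, the depth bound follows. The resulting DT is reduced and uses at most $m+cm/\varepsilon\le2cm/\varepsilon$ features. It therefore has at most $2c^2m/\varepsilon$ leaves. ◀

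*Proof of Corollary 10.* Compute $S$ by Theorem 7. For (1), return an $S$-tree for $E$, which has at most $c|S|$ leaves.

For (2), run Lemma 12 for every $K\le2|E|$ and return the smallest result. Since $k,c\le|E|$, this includes the choices $K=2k$ and $K=2c-2$ made above. The bound follows because $c\le2\cdot4^k$ by Lemma 13. ◀

The instances $E_{p,3}$ also show the limits of Theorem 9. They have $\mathrm{nc}(E)\le3p+1$, and every DT of height less than $h(E)+p$ is $2^{\Omega(p)}$ times as large as a smallest one. So the exponential factor in part (1) is necessary, and a factor polynomial in $c$ requires an additive term of order $c$, as in part (2).

## 5 A Dichotomy for Hereditary Classes

A class $\mathcal M$ of 0/1 matrices is *hereditary* if it is closed under permuting and deleting rows and columns. A CI is *over* $\mathcal M$ if its matrix belongs to $\mathcal M$. Its labels are unrestricted.

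▶ **Theorem 15.** *Let $\mathcal M$ be a hereditary class.*

1. *Suppose that, for some $K\ge2$, no matrix in $\mathcal M$ contains a $K$-grid. Then there is a constant $\gamma=\gamma(K)$ such that $\hat s(E)\le s(E)^\gamma$ for every CI $E$ over $\mathcal M$. Moreover, given $E$, a support set $S$, and a DT $T$ for $E$, one can compute in polynomial time a DT for $E$ of height at most $h(T)$ and size at most $(|S|+1)^\gamma$.*
2. *Otherwise, for every $\rho\ge1$ there are CIs $E$ over $\mathcal M$, with $s(E)$ arbitrarily large, for which every DT of height at most $\rho\,h(E)$ has size at least $2^{s(E)/(14\rho)}$.*

### 5.1 The Ideas Behind the Proof

A subtree of height $O(\log|S|)$ has polynomial size, so we can afford to keep it. A taller subtree can be replaced by a halving strategy on $S$, unless many features of $S$ behave like indicators on its examples. There are only polynomially many such indicator patterns of a fixed size. It therefore suffices to show that each occurs at polynomially many nodes.

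If a pattern occurs at too many nodes of a shallow tree, then it survives on both sides of many nested tests. From these tests we extract features that behave like thresholds. Together with the indicators, they form a grid.

### 5.2 Stars and Auxiliary Results

Fix $K\ge2$, and put $R=2K-1$. A *star* is a pair $(Z,\mu)$ consisting of a set $Z$ of $R$ features and an assignment $\mu:Z\to\{0,1\}$. It is *over* $S$ if $Z\subseteq S$. A set $X$ of examples *realizes* the star if, for every $f\in Z$, some example of $X$ disagrees with $\mu$ on $f$ and agrees with it on $Z\setminus\{f\}$.

The next lemma is the halving strategy from exact learning; see Hegedüs [11], and Hanneke and Yang [8] for its connection with stars. We include the short proof.

▶ **Lemma 16.** *Let $S$ be a support set and $\emptyset\ne X\subseteq E$. One can compute in polynomial time an $S$-tree for $X$ whose height is at most $R\log n_S(X)$ if $X$ realizes no star over $S$.*

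*Proof.* If $n_S(X)=1$, return a leaf. Otherwise, let $\mu$ assign to each feature of $S$ a majority value among the $S$-types of $X$. Greedily find an inclusion-wise minimal set $Z\subseteq S$ on which at most one type agrees with $\mu$. Test the features of $Z$ in turn, stopping at the first disagreement with $\mu$. Each branch retains at most half of the types. Recurse on the non-empty branches, and reduce the resulting tree.

For every $f\in Z$, minimality gives two types that agree with $\mu$ on $Z\setminus\{f\}$. At least one of them disagrees with $\mu$ on $f$. So $|Z|\ge R$ would make $X$ realize a star over $S$. If $X$ realizes none, then neither do its subsets, and each halving costs fewer than $R$ tests. ◀

The following lemma is the main step. Its proof adapts to tuples the rank of Ehrenfeucht and Haussler [6] and the extraction of an order from a tree due to Hodges [12].

▶ **Lemma 17.** *There is a constant $D=D(K)$ with the following property. If $E$ contains no $K$-grid and $T$ is a DT, then for each star there are at most $(h(T)+1)^D$ nodes $v$ such that $E_T(v)$ realizes it.*

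*Proof.* Put $n=2^RK$ and $D=2^{(R+1)n}$. Fix a star $(\{f_1,\dots,f_R\},\mu)$, and let $U$ be the set of nodes whose examples realize it. This set is closed under taking ancestors, and we may assume that it is non-empty. At each lowest node $v$ of $U$, choose a tuple $x=(x_1,\dots,x_R)$ of examples from $E_T(v)$ such that, among $f_1,\dots,f_R$, the example $x_i$ disagrees with $\mu$ exactly on $f_i$. Let $\Lambda_0$ be the set of these tuples, and let $\Phi_0=\mathit{feat}(E)$.

For $\Lambda\subseteq\Lambda_0$, a feature $g$, and $z\in\{0,1\}$, let $\Lambda^{g=z}$ consist of the tuples in $\Lambda$ *all* of whose entries have value $z$ on $g$. For non-empty $\Lambda$ and $\Phi\subseteq\Phi_0$, define
$$\mathrm{rk}(\Lambda,\Phi)=\max_g\bigl(1+\min\{\mathrm{rk}(\Lambda^{g=0},\Phi),\ \mathrm{rk}(\Lambda^{g=1},\Phi)\}\bigr).$$
Here $g$ ranges over the features of $\Phi$ for which both sets are non-empty, and the value is 0 if there is no such feature. The function $\mathrm{rk}$ is monotone in both arguments.

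*Claim 1: If $\Phi=\Psi_1\cup\dots\cup\Psi_\ell$, then $\mathrm{rk}(\Lambda,\Phi)\le\sum_i\mathrm{rk}(\Lambda,\Psi_i)$.*

We use induction on $|\Lambda|$. There is nothing to prove if the left-hand side is 0. Otherwise, let $g$ attain the maximum, say with $g\in\Psi_1$. Choose $\Lambda'\in\{\Lambda^{g=0},\Lambda^{g=1}\}$ so as to minimize $\mathrm{rk}(\Lambda',\Psi_1)$. Then $\mathrm{rk}(\Lambda,\Psi_1)\ge1+\mathrm{rk}(\Lambda',\Psi_1)$. By induction and monotonicity,
$$\mathrm{rk}(\Lambda,\Phi)\le1+\mathrm{rk}(\Lambda',\Phi)\le1+\sum_i\mathrm{rk}(\Lambda',\Psi_i)\le\sum_i\mathrm{rk}(\Lambda,\Psi_i).$$

*Claim 2: $\mathrm{rk}(\Lambda_0,\Phi_0)<D$.*

Suppose otherwise. For $j=1,\dots,n$ we construct sets $\Lambda_j\subseteq\Lambda_{j-1}$ and $\Phi_j\subseteq\Phi_{j-1}$ with $\mathrm{rk}(\Lambda_j,\Phi_j)\ge2^{(R+1)(n-j)}$.

Choose any tuple $x^j\in\Lambda_{j-1}$. Divide the features $g\in\Phi_{j-1}$ into at most $2^R$ classes according to the vector $(x^j_1(g),\dots,x^j_R(g))$. By Claim 1, some class $\Phi_j$, with vector $\alpha_j$, satisfies
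$$\mathrm{rk}(\Lambda_{j-1},\Phi_j)\ge2\cdot2^{(R+1)(n-j)}.$$
Let $g_j\in\Phi_j$ attain this rank. Let $z_j\in\{0,1\}$ be the value that occurs less often in $\alpha_j$, which is well defined since $R$ is odd. Put $\Lambda_j=\Lambda_{j-1}^{g_j=z_j}$. This lowers the rank by at most 1, so the required bound holds.

Since the sets are nested, we have:

- if $j\le j'$, then $g_{j'}$ takes the values $\alpha_j$ on $x^j$;
- if $j>j'$, then $g_{j'}$ takes the value $z_{j'}$ on every entry of $x^j$.

Some $K$ of the $n$ steps have the same vector $\alpha$, and hence the same value $z$. Keep only these steps, and renumber them $1,\dots,K$ in order. Since $R=2K-1$, there is a set $I$ of $K$ positions at which $\alpha$ equals $1-z$. For $i,i'\in I$ and $j,j'\in[K]$ we now have
$$x^j_i(f_{i'})\ne\mu(f_{i'})\iff i=i',\qquad x^j_i(g_{j'})=z\iff j>j'.$$
These relations show that the features $f_i$ with $i\in I$ and $g_1,\dots,g_{K-1}$ are pairwise distinct. After renaming, they form a $K$-grid with the examples $x^j_i$. This contradiction proves Claim 2.

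It remains to count. For $v\in U$, let $\Lambda(v)$ be the set of tuples chosen in $T_v$, and put $r(v)=\mathrm{rk}(\Lambda(v),\Phi_0)$. We show by induction on $t=h(T_v)$ that $|\Lambda(v)|\le(t+1)^{r(v)}$. This is immediate if $v$ has at most one child in $U$. If it has two, then the feature of $v$ shows that one of them has rank at most $r(v)-1$. Hence
$$|\Lambda(v)|\le t^{r(v)}+t^{r(v)-1}\le(t+1)^{r(v)}.$$
By Claim 2, $U$ has at most $(h(T)+1)^{D-1}$ lowest nodes, and therefore at most $(h(T)+1)^D$ nodes. ◀

### 5.3 Proof of the Dichotomy

*Proof of Theorem 15.* (1) Put $m=|S|$. If all assignments to some $R=2K-1$ features occurred in $E$, then $E$ would contain a $K$-grid. So Proposition 1 gives $n_S(E)\le N$, where $N=(m+1)^R$.

For each node $v$ of $T$, let $H_v$ be the tree of Lemma 16 for $E_T(v)$. By Lemma 5, it has height at most $m$ and fewer than $2N$ nodes. At every topmost node $v$ with $h(H_v)\le h(T_v)$, replace $T_v$ by $H_v$. This takes polynomial time and yields a DT $T'$ for $E$ with $h(T')\le h(T)$.

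If the root is replaced, then $T'$ has fewer than $2N$ nodes. Otherwise $h(T)<m$. In this case, let $U$ be the set of nodes of $T$ whose examples realize some star over $S$. It is closed under taking ancestors. There are at most $(2m)^R$ stars over $S$, so Lemma 17 gives $|U|\le(2m)^Rm^D$.

There are at most $|U|+1$ topmost nodes $w$ outside $U$. Consider one that does not lie strictly below a replaced node. Either $T_w$ is replaced by $H_w$, or $h(T_w)<h(H_w)$. In both cases, the subtree of $T'$ at $w$ has height at most $h(H_w)\le R\log N$. It therefore has fewer than $2N^R$ nodes.

Every other node of $T'$ belongs to $U$ or to a tree $H_v$ inserted at a node $v\in U$. So $T'$ has at most $(2|U|+1)\cdot2N^R$ nodes. This is at most $(m+1)^\gamma$ for a suitable $\gamma=\gamma(K)$. The bound on $\hat s(E)$ follows from $\mathrm{mss}(E)+1\le s(E)$.

(2) Since $\mathcal M$ is hereditary and its matrices contain arbitrarily large grids, some renaming of each $E_{p,q}$ is over $\mathcal M$. Take $q=\lfloor2\rho\rfloor+1$, so that $2\rho<q\le3\rho$. By Lemma 14, we have $\rho\,h(E_{p,q})<pq$ and $2p+1\le s(E_{p,q})\le7\rho p$. For all sufficiently large $p$, every DT of height at most $\rho\,h(E_{p,q})$ thus has size at least
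$$\lfloor2^p/q\rfloor\ge2^{p/2}\ge2^{s(E_{p,q})/(14\rho)}.\qquad ◀$$

The condition is often easy to check. The first of the following examples concerns a parameter of Ordyniak and Szeider [20].

▶ **Corollary 18.** *The number $\hat s(E)$ is polynomially bounded in $s(E)$ for:*

1. *CIs in which each positive example differs from each negative example in at most $\delta$ features, for fixed $\delta$;*
2. *CIs whose examples are points in the plane and whose features are half-planes.*

*For points and half-spaces in $\mathbb R^3$, the exponential lower bound of Theorem 15(2) holds.*

*Proof.* Matrices without a $K$-grid form a hereditary class, so it suffices to exclude one grid in each of the two cases.

In (1), any two examples differ in at most $2\delta$ features. This excludes the $(2\delta+2)$-grid.

In (2), suppose that there is a 3-grid. For each $i\in[3]$, the boundary line of $b_1$ meets the segment from $e_{i,1}$ to $e_{i,2}$ in a point $p_i$. By convexity, $p_i$ has the same indicator values as $e_{i,1}$. So a half-plane separates the middle one of three distinct collinear points from the other two, which is impossible.

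In $\mathbb R^3$, the points $e_{i,j}=(\cos(2\pi i/K),\sin(2\pi i/K),j)$ form a $K$-grid. Vertical planes provide the indicators, and horizontal planes provide the thresholds. ◀

## 6 Conclusion

On data of rank-width $k$, insisting on minimum height costs a factor of $2^{\Theta(k)}$ in size in the worst case. A constant factor suffices under linear neighbourhood complexity. Among hereditary classes, a polynomial bound holds exactly when some grid is excluded. Several questions remain.

- Our exponent $\gamma(K)$ is doubly exponential in $K$. Can it be made polynomial?
- Suppose that $\hat s(E)=O(\mathrm{mss}(E))$ for all CIs over a hereditary class. Must the class have linear neighbourhood complexity?
- Can the minimum height be approximated within a constant factor in polynomial time under linear neighbourhood complexity? By Corollary 10, this would give a randomized constant-factor approximation of height and size by a single tree.
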